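# Sharp conditions for the asymptotic normality of the L₁-error of Geffroy's boundary estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $L_1$-error of Geffroy's estimator with $k_n$ equal cells, based on $n$ independent uniform points below a strictly positive frontier on $[0,1]$. For $0<\alpha<1$, the error is asymptotically normal for every $\alpha$-Hölder frontier if and only if $n=o(k_n^{p})$, where $p=(1+\alpha)(2+5\alpha)/(2+4\alpha)$. The corresponding necessary and sufficient condition is $n=O(k_n^3)$ for Lipschitz frontiers and $k_n\to\infty$ for $C^1$ frontiers. We also prove a Berry–Esseen bound for all $n$ and $k_n$, which has the exact order over Hölder balls when $k_n$ and $n/k_n$ are large. The asymptotic variance is computed for $C^1$ frontiers when $k_n\to\infty$ and $k_n=o(n)$.

**Key words:** Frontier estimation, extreme values, asymptotic normality, Berry–Esseen bound, conditioned Poisson process.

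## 1 Introduction

Let $f$ be continuous and strictly positive on $[0,1]$, and put $c^{-1}=\int_0^1f$. We observe $n$ independent points $(X_i,Y_i)$, uniformly distributed on
$$D=\{(x,y):0\le x\le1,\ 0\le y\le f(x)\}.$$
Cut $[0,1]$ into $k=k_n$ consecutive intervals $I_1,\dots,I_k$ of length $1/k$. The estimator $f_n$ of Geffroy [6] is equal on $I_r$ to $U_r=\max\{Y_i:X_i\in I_r\}$, with $\max\varnothing=0$. Its $L_1$-error is
$$\Delta_n=\int_0^1|f_n(x)-f(x)|\,dx .$$

Limit laws for the uniform error go back to [6], and minimax properties are found in Korostelev and Tsybakov [11]. The asymptotic normality of $\Delta_n$ was proved by Girard and Jacob [8] for Poisson processes, and by Geffroy, Girard and Jacob [7] for samples. The main theorem of [7] assumes that $f$ is $\alpha$-Hölder and that
$$k_n=o(n/\log n),\qquad n=O(k_n^{1+\alpha}).\tag{1}$$
It gives no rate of convergence. It also leaves the variance undetermined at the optimal choice $n\asymp k_n^{1+\alpha}$.

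Related work deals with pointwise limits of smoothed cell maxima [9, 13], with linear functionals of the frontier [16], and with volumes associated with other set estimators [3, 12]. We know of no result which weakens (1) for $\Delta_n$. Our purpose is to replace (1) by necessary and sufficient conditions.

Some notation is needed. The variance of $\Delta_n$ is positive, because $\Delta_n=c^{-1}-U_1/k$ when all the points fall in $I_1\times[0,\min f]$. Let $\Phi$ be the standard normal distribution function, and set
$$W_n=\frac{\Delta_n-E\Delta_n}{\sqrt{\operatorname{Var}\Delta_n}},\qquad d_n(f)=\sup_x|P(W_n\le x)-\Phi(x)|.$$
For $0<\alpha\le1$, $H>0$ and $0<a<b$, let $\mathcal F$ be the set of functions with $a\le f\le b$ and $|f(x)-f(y)|\le H|x-y|^\alpha$. Finally, put
$$\tau=\frac n{k^{1+\alpha}},\qquad \beta=\frac1\alpha+\frac1{1+\alpha},\qquad p(\alpha)=1+\alpha+\frac1{2\beta}=\frac{(1+\alpha)(2+5\alpha)}{2+4\alpha}.$$

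**Theorem 1** *Let $(k_n)$ be any sequence of positive integers. Consider the following classes of strictly positive functions, each with a condition:*

*(i) $\alpha$-Hölder functions, for a given $0<\alpha<1$, with the condition $n=o(k_n^{p(\alpha)})$;*

*(ii) Lipschitz functions, with the condition $n=O(k_n^3)$;*

*(iii) $C^1$ functions, with the condition $k_n\to\infty$.*

*If the condition holds, then $W_n\to\mathcal N(0,1)$ for every $f$ in the class. If it fails, the class contains a fixed $f$ for which no choice of centering and scaling constants makes $\Delta_n$ converge to $\mathcal N(0,1)$.*

**Theorem 2** *There is a constant $C=C(\alpha,H,a,b)$ for which (i) and (ii) hold.*

*(i) For all $n,k\ge1$,*
$$\sup_{f\in\mathcal F}d_n(f)\le C\left(\frac1{\sqrt n}+\frac{(1+\tau)^\beta}{\sqrt k}\right).$$

*(ii) If $C\le k\le n/C$, then*
$$\sup_{f\in\mathcal F}d_n(f)\ge\frac1C\min\left(1,\frac{(1+\tau)^\beta}{\sqrt k}\right).$$

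*(iii) If $f$ is strictly positive and $C^1$, there is $C_f$ such that $d_n(f)\le C_f/\sqrt{\min(n,k)}$ for all $n,k\ge1$.*

To describe the variance, let $\mathcal E$ be a standard exponential variable, and define for $\theta\ge0$
$$g_\theta(x)=x+\left(\sqrt{\theta/2}-\sqrt x\right)_+^2,\qquad v(\theta)=\operatorname{Var}g_\theta(\mathcal E).$$

**Theorem 3** *Let $f$ be strictly positive, $k_n\to\infty$ and $k_n=o(n)$. Put $s_n^2=n^2c^2\operatorname{Var}(\Delta_n)/k_n$.*

*(i) If $f$ is $\alpha$-Hölder, then $s_n\asymp1$ when $n=O(k_n^{1+\alpha})$, and $s_n\to1$ when $n=o(k_n^{1+\alpha})$.*

*(ii) If $f$ is $C^1$, or if $f$ is Lipschitz and $n=O(k_n^2)$, then*
$$s_n^2\sim\int_0^1v\left(\frac{nc|f'(x)|}{k_n^2}\right)dx.$$

The exponent $\beta$ comes from two shapes of the frontier, which matter only when $\tau\to\infty$. A narrow peak multiplies the standard deviation of the error in its cell by $\tau^{1/(1+\alpha)}$. A plateau filling exactly half of the cell can divide it by $\tau^{1/\alpha}$, since the areas of overestimation and underestimation then vary in opposite directions at almost the same speed. We show that these two shapes are extremal.

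To pass from Poisson processes to samples, we condition on the number of points, in place of the squeezing method of [7]. This technique is classical. It rests on Bartlett's formula [1], and was used for histograms in [2] and for Berry–Esseen bounds and expansions in [10, 14, 15]. We prove the version needed here, in which the cells have different laws and $n/k$ is arbitrary.

Section 2 studies a single cell. Section 3 treats the Poisson model and the conditioning. The theorems are proved in Section 4. Section 5 discusses uniformity and gives an explicit centering.

## 2 Preliminaries on a single cell

We write $\bar Y=Y-EY$. The notation $x\lesssim y$ means $x\le Cy$. Unless otherwise stated, constants depend only on $\alpha,H,a,b$.

Let $F$ be continuous on $[0,1]$. The function $V_F(u)=\int_0^1(F-u)_+$ is convex, and is a decreasing bijection from $(-\infty,\max F]$ onto $[0,\infty)$. Let $u_F$ be its inverse, and set
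$$h_F(x)=\max F-u_F(x),\qquad \omega_F(x)=\big|\{z:F(z)>u_F(x)\}\big|,$$
$$G_F(x)=\int_0^1|F-u_F(x)|=2x+u_F(x)-\int_0^1F .$$
On $(0,\infty)$, the length $\omega_F$ is nondecreasing with values in $(0,1]$. The function $h_F$ is continuous and concave, $h_F(0)=0$, and almost everywhere
$$h_F'=1/\omega_F,\qquad G_F'=2-1/\omega_F.\tag{2}$$
The functions $h_F,\omega_F,G_F$ do not change when a constant is added to $F$. Since $u_F$ is monotone in $F$ and commutes with the addition of constants,
$$\|G_F-G_{\tilde F}\|_\infty\le2\|F-\tilde F\|_\infty.\tag{3}$$
If $F$ is affine with slope $\pm\theta$, then $h_F(x)=\sqrt{2\theta x}$ for $x\le\theta/2$, and $G_F=g_\theta$.

**Lemma 1** *Assume that $|F(z)-F(z')|\le K|z-z'|^\alpha$. Let $\mu\ge3$, $A=G_F(\mathcal E\wedge\mu)$ and $B=(1+K)^{1/(1+\alpha)}$. Then, with constants depending only on $\alpha$:*

*(i) $h_F(x)\lesssim B(1+x)$;*

*(ii) $E\bar A^4\lesssim B^2\operatorname{Var}A$;*

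*(iii) $\operatorname{Var}A\gtrsim(1+K)^{-2/\alpha}$;*

*(iv) if $\omega_F(1)\le1/3$, then $\operatorname{Var}A\gtrsim\omega_F(1)^{-2}$.*

**Proof.** We drop the index $F$.

(i) Let $y=h(1)$. We have $F\ge\max F-y/2$ on an interval of length $\min\{1/2,(y/2K)^{1/\alpha}\}$. Therefore
$$1=V(u(1))\ge\frac y2\min\left\{\frac12,\left(\frac y{2K}\right)^{1/\alpha}\right\},$$
which gives $y\lesssim B$. By concavity, $h(x)\le(1+x)y$.

(ii) Let $g(x)=G(x\wedge\mu)-EA$. By (i), $|g(x)|\lesssim B(1+x)$, so
$$\int_0^1g^4e^{-x}dx\lesssim B^2\operatorname{Var}A.$$
Since $h'(x)\le h(x)/x$, we also have $|g'|\lesssim B$ on $[1/2,\infty)$. Choose $x_0\in[1/2,1]$ with $g(x_0)^2\lesssim\operatorname{Var}A$, and put $J=\int_{x_0}^\infty g^4e^{-x}dx$. We integrate by parts, as in the proof of the Poincaré inequality for the exponential law [4]:
$$J=g(x_0)^4e^{-x_0}+4\int_{x_0}^\infty g^3g'e^{-x}dx\lesssim B^2\operatorname{Var}A+B\sqrt{J\operatorname{Var}A}.$$
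Hence $J\lesssim B^2\operatorname{Var}A$.

(iii) Suppose that $\omega(2)<1$. Then $F$ takes both values $u(1)$ and $u(2)$, which differ by at least $1$ by (2). There is thus an open interval on which $u(2)<F<u(1)$ and at whose ends $F$ takes these two values. Its length is at least $K^{-1/\alpha}$, so $\omega(2)-\omega(1)\ge K^{-1/\alpha}$.

Put $\delta=\frac12(1+K)^{-1/\alpha}$. Whether or not $\omega(2)<1$, we obtain $\omega(1)\le\frac12-\delta$ or $\omega(2)\ge\frac12+\delta$. By (2), either $G'\le-\delta$ on $(0,1)$ or $G'\ge\delta$ on $(2,3)$. If $I$ is the interval concerned,
$$\operatorname{Var}A\ge P(\mathcal E\in I)\operatorname{Var}(G(\mathcal E)\mid\mathcal E\in I)\gtrsim\delta^2.$$

(iv) Here $G'\le-1/(3\omega(1))$ on $(0,1)$, and the last argument applies again. ■

## 3 The Poisson case and the return to the sample

Let $f\in\mathcal F$ and $m=\min(n,k)$. Consider a Poisson process of intensity $nc$ on $D$. After rescaling, its part above $I_r$ is a Poisson process of unit intensity below
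$$F_r(z)=\frac{nc}k\,f\left(\frac{r-1+z}k\right),\qquad0\le z\le1.$$
The number $N_r$ of its points has mean $\mu_r=\int F_r\asymp n/k$, and $\sum\mu_r=n$. Let $K$ be the largest of the $\alpha$-Hölder seminorms of the $F_r$, so that $K\le cH\tau\lesssim\tau$. We write $G_r,h_r,\omega_r$ for the functions associated with $F_r$.

The map $V_{F_r}$ sends the rescaled ordinates to a unit Poisson process on $[0,\mu_r]$. Let $T_r$ be its first point, with $T_r=\mu_r$ if there is none. We may write $T_r=\mathcal E_r\wedge\mu_r$, with independent standard exponential variables $\mathcal E_r$. Moreover,
$$\text{given }T_r,\quad N_r-\mathbf 1_{\{T_r<\mu_r\}}\text{ is Poisson with mean }\mu_r-T_r.\tag{4}$$
The error on $I_r$, multiplied by $nc$, is $A_r=G_r(T_r)$. The pairs $(A_r,N_r)$ are independent, and $nc\Delta_n$ has the law of $\sum A_r$ given $\sum N_r=n$. Define
$$S^2=\sum_r\operatorname{Var}A_r,\qquad\gamma=\frac1n\sum_r\operatorname{Cov}(A_r,N_r),\qquad\xi_r=\bar A_r-\gamma\bar N_r,$$
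$$\sigma^2=\sum_rE\xi_r^2=S^2-n\gamma^2,\qquad\kappa=\frac{\sum_rE\xi_r^3}{\sigma^3},\qquad\ell^2=\frac1m+\frac{\sum_rE\xi_r^4}{\sigma^4}.$$
Put $K_0=\max(8,3b/a)$. If $n\ge K_0k$, then every $\mu_r$ is at least $3$, and Lemma 1 applies.

**Lemma 2** *We always have $\sigma>0$ and $\sum_rE|\xi_r|\lesssim\sigma\sqrt m$. If $n<K_0k$, then $\ell\lesssim n^{-1/2}$. If $n\ge K_0k$, then*
$$\left(1-\frac{4k}n\right)S^2\le\sigma^2\le S^2,\qquad\|\xi_r-\bar A_r\|_4\lesssim\frac S{\sqrt n},\tag{5}$$
$$\ell\lesssim\frac1{\sqrt k}+\frac{(1+K)^{1/(1+\alpha)}}S.\tag{6}$$

**Proof.** Suppose that $n\ge K_0k$. By (4), $E(N_r\mid T_r)=\mathbf 1_{\{T_r<\mu_r\}}+\mu_r-T_r$, whose standard deviation is at most $2$. Thus $|\operatorname{Cov}(A_r,N_r)|\le2\sqrt{\operatorname{Var}A_r}$ and $|\gamma|\le2\sqrt k\,S/n$. Since $\|\bar N_r\|_4\lesssim\sqrt{n/k}$, this gives (5). Lemma 1 gives $S>0$ and
$$\sum_rE\xi_r^4\lesssim(1+K)^{2/(1+\alpha)}S^2+kS^4/n^2,$$
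which proves (6). Also $\sum E|\xi_r|\le\sigma\sqrt k$ by the Cauchy–Schwarz inequality.

Suppose now that $\mu:=n/k<K_0$. We have $|A_r-\mu_r|\lesssim\mu\mathbf 1_{\{N_r\ge1\}}$. For $1\le q\le4$ it follows that $E|\bar A_r|^q\lesssim\mu^{q+1}$, while $E|\bar N_r|^q\lesssim\mu$. Hence $|\gamma|\lesssim\mu$ and $E|\xi_r|^q\lesssim\mu^{q+1}$.

With probability $ca\mu e^{-\mu_r}\gtrsim\mu$, the rescaled cell contains exactly one point, and this point lies in $[0,1]\times[0,ca\mu]$. Given this event, $\xi_r$ is uniform on an interval of length $ca\mu$. Therefore $\sigma^2\gtrsim k\mu^3$. The cases $q=1$ and $q=4$ give the remaining assertions, since $m\asymp n=k\mu$. ■

The lower bounds will use an odd test function. Fix a smooth $\Lambda\ge0$, supported in $[1/2,1]$, with $\int\Lambda(t)t^3e^{-t^2/2}dt=6$. Put
$$\chi(x)=\int\Lambda(t)\sin(tx)\,dt.$$
This is an odd Schwartz function, so an integration by parts gives
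$$|E\chi(W_n)|\le\|\chi'\|_1\,d_n(f).\tag{7}$$

**Lemma 3** *We have $d_n(f)\lesssim\ell$. Moreover, there is a constant $\ell_0>0$ such that, for $\ell\le\ell_0$,*
$$ncE\Delta_n=\sum_rEA_r+O(\ell\sigma),\qquad n^2c^2\operatorname{Var}\Delta_n=\sigma^2(1+O(\ell)),$$
$$E\chi(W_n)=-\kappa+O(\ell^2).$$

**Proof.** We follow the scheme of [10, 15], and use a differential equation for the characteristic function as in [17]. We may assume that $\ell$ is small, so that $m\ge\ell^{-2}$ is large.

The vectors $\zeta_r=(\zeta_{r1},\zeta_{r2})=(\xi_r/\sigma,\bar N_r/\sqrt n)$ are independent and centered. By the choice of $\gamma$, their covariance matrices add up to the identity. Since $\sum E\zeta_{r2}^4=n^{-2}\sum(\mu_r+3\mu_r^2)\lesssim1/m$, we have, using Cauchy–Schwarz for the third moments,
$$\sum E|\zeta_r|^4\lesssim\ell^2,\qquad\sum E|\zeta_{r1}|^3\le\ell,\qquad\sum E|\zeta_{r2}|^3\lesssim m^{-1/2}\le\ell.\tag{8}$$

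For $\mathbf u=(t,s)$, put $\psi_r(\mathbf u)=Ee^{i\mathbf u\cdot\zeta_r}$ and $\psi=\prod\psi_r$. Let $\varphi$ be the characteristic function of $W'=(nc\Delta_n-\sum EA_r)/\sigma$. Fourier inversion of the indicator of $\{\sum N_r=n\}$ gives
$$\varphi(t)=\frac1Z\int_{-\pi\sqrt n}^{\pi\sqrt n}\psi(t,s)\,ds,\qquad Z=2\pi\sqrt n\,\frac{e^{-n}n^n}{n!}=\sqrt{2\pi}+O(1/n).\tag{9}$$
We consider $|t|\le\varepsilon/\ell$ and split the integral at $|s|=\varepsilon_1\sqrt m$. The small constants $\varepsilon\le\varepsilon_1\le1$ are chosen below, $\varepsilon_1$ first. The letter $\delta$ denotes constants in $(0,1/2)$.

*Step 1: the range $|s|\le\varepsilon_1\sqrt m$.* Symmetrization gives
$$|\psi_r|^2\le1-E(\mathbf u\cdot\zeta_r)^2+\tfrac43E|\mathbf u\cdot\zeta_r|^3.$$
By (8), $\sum(1-|\psi_r|^2)\ge|\mathbf u|^2/2$ if $\varepsilon_1$ is small. As $y\le e^{(y^2-1)/2}$, the product of the $|\psi_r|$ with at most two factors omitted is at most $e^{1-|\mathbf u|^2/4}$.

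Write $O^*(x)$ for a term bounded by $Cxe^{-\delta|\mathbf u|^2}$. Let $\Psi_r$ and $\Psi_{rr'}$ be the products with the indicated factors omitted. Then
$$|\Psi_r-\psi|\le|\Psi_r|\min\left(|\mathbf u|E|\zeta_r|,\ |\mathbf u|^2E|\zeta_r|^2\right),$$
$$\partial_t\psi_r=-E[\zeta_{r1}(\mathbf u\cdot\zeta_r)]-\tfrac i2E[\zeta_{r1}(\mathbf u\cdot\zeta_r)^2]+O(|\mathbf u|^3E|\zeta_r|^4).$$
Both $(E|\zeta_r|^2)^2$ and $E|\zeta_r|E|\zeta_r|^3$ are at most $E|\zeta_r|^4$. Summing $\Psi_r\partial_t\psi_r$ over $r$, we get
$$\partial_t\psi+t\psi=-\tfrac i2Q\psi+O^*(\ell^2),\qquad Q=\kappa t^2+2\kappa'ts+\kappa''s^2,\tag{10}$$
where $\kappa'=\sum E\zeta_{r1}^2\zeta_{r2}$ and $\kappa''=\sum E\zeta_{r1}\zeta_{r2}^2$. The three coefficients are $O(\ell)$.

The same calculation in $s$ shows that $\nabla\psi+\mathbf u\psi=O^*(\ell)$. Integrating the derivative of $e^{|\mathbf u|^2/2}\psi$ along the segment from $0$ to $\mathbf u$ gives $\psi=e^{-|\mathbf u|^2/2}+O^*(\ell)$. We may therefore replace $Q\psi$ by $Qe^{-|\mathbf u|^2/2}$ in (10).

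At $t=0$ we also need
$$\partial_t^2\psi=\sum_r\Psi_r\partial_t^2\psi_r+\sum_{r\ne r'}\Psi_{rr'}\partial_t\psi_r\,\partial_t\psi_{r'}.$$
Since $\partial_t^2\psi_r=-E\zeta_{r1}^2+O(|s|E|\zeta_r|^3)$, the first sum is $-\psi+O^*(\ell)$. Put $y_r=E\zeta_{r1}\zeta_{r2}$. We have
$$\partial_t\psi_r=-sy_r+O(s^2E|\zeta_r|^3),\qquad|\Psi_{rr'}-\psi|\le|s|(E|\zeta_r|+E|\zeta_{r'}|)|\Psi_{rr'}|.$$
So the second sum is $s^2\psi\sum_{r\ne r'}y_ry_{r'}+O^*(\ell)$. As $\sum y_r=0$, we have $\sum_{r\ne r'}y_ry_{r'}=-\sum y_r^2=O(\ell^2)$. Thus
$$\partial_t^2\psi(0,s)=-\psi(0,s)+O^*(\ell).\tag{11}$$

*Step 2: the range $\varepsilon_1\sqrt m<|s|\le\pi\sqrt n$.* Here
$$1-|\psi_r(0,s)|=1-\exp\{-\mu_r(1-\cos(s/\sqrt n))\}\gtrsim m/k.$$
By Lemma 2 and $|t|\le\varepsilon\sqrt m$, we have $\sum|\psi_r(t,s)-\psi_r(0,s)|\lesssim\varepsilon m$. For small $\varepsilon$, therefore, $\sum(1-|\psi_r(t,s)|)\ge\delta m$. The product of the $|\psi_r|$ with at most three factors omitted is then at most $e^{3-\delta m}$.

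Put $\vartheta=s/\sqrt n-t\gamma/\sigma$. By (4),
$$|\psi_r(t,s)|\le Ee^{-(\mu_r-T_r)(1-\cos\vartheta)}\le e^{-\mu_r/2}+e^{-\mu_r(1-\cos\vartheta)/2}.$$
Integrating over a period, and using also $|\psi_r|\le1$, we find $\int_{-\pi\sqrt n}^{\pi\sqrt n}|\psi_r|\,ds\lesssim\sqrt m$.

Finally, $\sum|\partial_t\psi_r|\lesssim\sqrt m$ and $\sum|\partial_t^2\psi_r|\le1$. Expand $\partial_t^q\psi$ for $q\le2$, and keep in each term one undifferentiated factor for the integration. The integral of $|\partial_t^q\psi|$ over the present range is $O(m^{3/2}e^{-\delta m})$. This is $O(\ell^2e^{-\delta t^2})$ with a smaller $\delta$, because $m\ge\max(t^2,\ell^{-2})$.

*Step 3: conclusion.* By (9), (10) and Step 2, for $|t|\le\varepsilon/\ell$,
$$\varphi'(t)+t\varphi(t)=-\tfrac i2(\kappa t^2+\kappa'')e^{-t^2/2}+O(\ell^2e^{-\delta t^2}).$$
At $t=0$ this gives $EW'=-\kappa''/2+O(\ell^2)$. Similarly, (11) gives $EW'^2=1+O(\ell)$. The formulas for the mean and the variance follow.

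Solving the differential equation, we obtain
$$\varphi(t)=e^{-t^2/2}\left(1-\tfrac i6\kappa t^3-\tfrac i2\kappa''t\right)+O(\ell^2|t|e^{-\delta t^2}).\tag{12}$$
Esseen's inequality [5, XVI.3] states that, for $T>0$,
$$\sup_x|P(W'\le x)-\Phi(x)|\lesssim\int_{-T}^T\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac1T .$$
For $T=\varepsilon/\ell$ the right side is $O(\ell)$. Since $W'$ has mean $O(\ell)$ and variance $1+O(\ell)$, we get $d_n(f)\lesssim\ell$.

For $|t|\le1$, put $t'=t/\sqrt{\operatorname{Var}W'}=t+O(\ell)$. By (12),
$$Ee^{itW_n}=e^{-it'EW'}\varphi(t')=e^{-t'^2/2}\left(1-\tfrac i6\kappa t'^3\right)+O(\ell^2).$$
Hence $E\sin(tW_n)=-\frac\kappa6t^3e^{-t^2/2}+O(\ell^2)$. It remains to integrate against $\Lambda$. ■

The next lemma shows that $j$ dominant cells produce an asymmetry of order at least $j^{-1/2}$. Let either $\Xi_r=\mathcal E_r-1$ for all $r$, or $\Xi_r=E\sqrt{\mathcal E_r}-\sqrt{\mathcal E_r}$ for all $r$. The third moment of $\Xi_r$ is $2$ in the first case and $-\sqrt\pi(\pi-3)/4$ in the second. In particular it is not zero.

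**Lemma 4** *There are constants $\varepsilon_0>0$ and $j_0\in\mathbb N$ with the following property. Let $j_0\le j\le k\le\varepsilon_0n$, $\rho>0$, $0\le\nu\le\varepsilon_0\rho$ and $k\nu^2\le j\rho^2$. Assume that*
$$\|\bar A_r-\rho\,\Xi_r\|_4\le\varepsilon_0\rho\quad(r\le j),\qquad\|\bar A_r\|_4\le\nu\quad(r>j).$$
*Then $|E\chi(W_n)|\gtrsim j^{-1/2}$.*

**Proof.** For small $\varepsilon_0$, (5) gives $\sigma^2\asymp S^2\asymp j\rho^2$ and
$$\|\xi_r-\bar A_r\|_4\lesssim\rho\sqrt{j/n}\le\sqrt{\varepsilon_0}\,\rho.$$
For $r>j$ we thus have $\|\xi_r\|_4\le\nu'$, where $\nu'\lesssim\sqrt{\varepsilon_0}\,\rho$ and $k\nu'^2\lesssim j\rho^2$. Consequently
$$\sum_rE\xi_r^3=j\rho^3\left(E\Xi_1^3+O(\sqrt{\varepsilon_0})\right),\qquad\sum_rE\xi_r^4\lesssim j\rho^4.$$
If $\varepsilon_0$ is small, then $|\kappa|\gtrsim j^{-1/2}$ and $\ell^2\lesssim1/j$. Lemma 3 gives the result for $j_0$ large. ■

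## 4 Proof of the main results

### 4.1 Upper bounds and sufficiency

**Proof of Theorem 2(i).** If $n\ge K_0k$, Lemma 1(iii) gives $S^2\gtrsim k(1+K)^{-2/\alpha}$. By Lemma 2, in all cases,
$$\ell\lesssim n^{-1/2}+k^{-1/2}(1+K)^\beta.\tag{13}$$
Since $K\lesssim\tau$, Lemma 3 concludes the proof. ■

In the rest of Section 4.1 and in Section 4.2, $f$ is fixed and constants may depend on it.

**Proof of Theorem 2(iii).** Take $\alpha=1$. We may assume that $k$ is large, and we show that $\ell\lesssim m^{-1/2}$. If $f$ is constant, then $K=0$ and (13) applies. If $n<K_0k$, Lemma 2 applies.

In the remaining case, $|f'|\ge s_0>0$ on some interval, which contains $\gtrsim k$ cells. On these cells $F_r$ is monotone with $|F_r'|\ge cs_0\tau$. For $\tau\ge1$, Lemma 1(i) gives
$$\omega_r(1)\le\frac{h_r(1)}{cs_0\tau}\lesssim\tau^{-1/2}.$$
Using Lemma 1(iv) for large $\tau$ and Lemma 1(iii) otherwise, we obtain
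$$S^2\gtrsim k(1+\tau).\tag{14}$$
Now (6) gives $\ell\lesssim k^{-1/2}$. ■

**Proof of Theorem 1, sufficiency.** The condition in (i) is equivalent to $\tau^{2\beta}=o(k)$, and it implies $k\to\infty$. Thus (i) and (iii) follow from Theorem 2.

For (ii), take $\alpha=1$, so that $\tau=O(k)$. By Theorem 2 and a subsequence argument, we may assume that $f$ is not constant and that $\tau\to\infty$. Let $r(x)$ be the index of the cell containing $x$. If $f$ is differentiable at $x$, then, uniformly in $z\in[0,1]$,
$$F_{r(x)}(z)-\mu_{r(x)}=c\tau\left(f'(x)(z-\tfrac12)+o(1)\right).\tag{15}$$
Suppose that $f'(x)\ne0$. Since $h_{r(x)}(1)=O(\sqrt\tau)=o(\tau)$, (15) shows that $\omega_{r(x)}(1)\to0$. By Lemma 1(iv), $\operatorname{Var}A_{r(x)}\to\infty$.

Such points $x$ form a set of positive measure, because $f$ is absolutely continuous and not constant. By Fatou's lemma,
$$\frac{S^2}k=\int_0^1\operatorname{Var}A_{r(x)}\,dx\to\infty.$$
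By (6), $\ell^2\lesssim1/k+\tau/S^2\to0$, and Lemma 3 applies. ■

### 4.2 The variance

**Proof of Theorem 3.** In each case Section 4.1 shows that $\ell\to0$. By Lemma 3 and (5),
$$s_n^2\sim\frac{S^2}k=\int_0^1\operatorname{Var}A_{r(x)}\,dx.$$
Note that $\min_r\mu_r\to\infty$.

(i) If $\tau$ is bounded, Lemma 1 gives $\operatorname{Var}A_r\asymp1$. If $\tau\to0$, then $G_r(y)=y+O(\tau)$ uniformly by (3), so $\operatorname{Var}A_r\to1$ uniformly in $r$.

(ii) Take $\alpha=1$. Passing to subsequences, assume that $c\tau\to\theta\in[0,\infty]$. If $\theta<\infty$, then (3) and (15) show that $G_{r(x)}\to g_{\theta|f'(x)|}$ uniformly, for almost every $x$. The variances are bounded and $v$ is continuous. Hence both sides of the asserted equivalence tend to $\int v(\theta|f'|)>0$.

Let $\theta=\infty$, so that $f$ is $C^1$. If $f$ is constant, both sides tend to $1$. Otherwise, we claim that for all $x$ and $y$,
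$$h_{r(x)}(y)/\sqrt{c\tau}\to\sqrt{2|f'(x)|y}.$$
If $f'(x)\ne0$, the slope of $F_{r(x)}$ is $c\tau f'(x)(1+o(1))$ uniformly on the cell, and the claim follows by comparison with affine functions. If $f'(x)=0$, it follows from Lemma 1(i), since $F_{r(x)}$ has Lipschitz constant $o(\tau)$.

The same lemma bounds the ratio by $C(1+y)$. Now $A_r=G_r(0)+2T_r-h_r(T_r)$ and $\operatorname{Var}\sqrt{\mathcal E}=1-\pi/4$. Dominated convergence gives
$$\frac{s_n^2}{c\tau}\to\left(2-\frac\pi2\right)\int_0^1|f'|>0.\tag{16}$$
Finally, $v(y)\lesssim1+y$ and $v(y)\sim(2-\pi/2)y$ as $y\to\infty$. So $(c\tau)^{-1}\int v(c\tau|f'|)$ has the same limit. ■

### 4.3 Lower bounds and necessity

We construct the two shapes described in the introduction. Put $\eta=H/3$. A *plateau* of a function in a cell is an interval on which the function equals its maximum over the cell.

Define
$$\phi_k(x)=-\eta k^{-\alpha}\operatorname{dist}\left(kx,[\tfrac14,\tfrac34]+\mathbb Z\right)^\alpha.$$
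This function has $\alpha$-Hölder constant $\eta$, and $|\phi_k|\le\eta k^{-\alpha}$.

**Lemma 5** *Let $f_1$ be constant on the central three quarters of $I_r$, with oscillation at most $\eta k^{-\alpha}/16$ on $I_r$. Then the central half of $I_r$ is a plateau of $f_1+\phi_k$. If $f\in\mathcal F$ equals $f_1+\phi_k$ on $I_r$, then $\|\bar A_r\|_4\lesssim\tau^{-1/\alpha}$.*

**Proof.** Outside the central three quarters, $\phi_k\le-\eta k^{-\alpha}/8$. This gives the first assertion. Put $\tau'=c\eta\tau$. Then $F_r\le\max F_r-\tau'/16$ outside $[1/8,7/8]$.

As $\omega_r\ge1/2$, we have $h_r(x)\le2x$ and $0\le G_r'\le1$. For $0<x\le\tau'/32$,
$$\omega_r(x)=\tfrac12+2\left(h_r(x)/\tau'\right)^{1/\alpha},\qquad\text{so}\qquad G_r'(x)\le4\left(\omega_r(x)-\tfrac12\right)\lesssim(x/\tau)^{1/\alpha}.$$
For larger $x$, the bound $G_r'(x)\lesssim(x/\tau)^{1/\alpha}$ follows from $G_r'\le1$. Hence $|A_r-G_r(0)|\lesssim\tau^{-1/\alpha}\mathcal E_r^{1+1/\alpha}$. ■

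With $\varepsilon_0$ as in Lemma 4, fix a constant $R$ so large that
$$\left\|\sqrt{\mathcal E}-\sqrt{\mathcal E\wedge(\eta R/b)}\right\|_4\le\varepsilon_0/4.$$
Put $w=(R/n)^{1/(1+\alpha)}$. The *peak* centered at $x_0$ is the function
$$x\mapsto\eta w^{\alpha-1}(w-|x-x_0|)_+.$$
A sum of peaks with disjoint supports takes values in $[0,\eta w^\alpha]$ and has Lipschitz constant $\eta w^{\alpha-1}$. It therefore has $\alpha$-Hölder constant $\eta$. Since $kw=(R/\tau)^{1/(1+\alpha)}$, a peak is much narrower than a cell when $\tau$ is large.

**Lemma 6** *Let $0<\lambda\le1$. Suppose that, on $I_r$, $f\in\mathcal F$ is obtained by adding a peak at the center of a plateau of length $\lambda/k$. Put $\rho=\sqrt{c\eta R}/(kw)$, so that $\rho\asymp\tau^{1/(1+\alpha)}$. If $\tau$ exceeds a constant depending also on $\lambda$, then*
$$\left\|\bar A_r-\rho\left(E\sqrt{\mathcal E_r}-\sqrt{\mathcal E_r}\right)\right\|_4\le\varepsilon_0\rho.$$

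**Proof.** For large $\tau$ the support of the peak lies in the plateau. The rescaled peak is a triangle of half-width $kw$ and area $R'=c\eta R$, with $\eta R/b\le R'<\mu_r$. Thus $h_r(x)=\rho\sqrt x$ for $x\le R'$, and $h_r'\le1/\lambda$ beyond $R'$. It follows that
$$\left|A_r-G_r(0)+\rho\sqrt{\mathcal E_r\wedge R'}\right|\le(2+1/\lambda)\mathcal E_r.$$
After centering, the norm in the statement is at most $\varepsilon_0\rho/2+2(2+1/\lambda)\|\mathcal E\|_4$. This is at most $\varepsilon_0\rho$ for large $\tau$. ■

**Proof of Theorem 2(ii).** Let $\tau_1$ be a large constant. Suppose first that $\tau\ge\tau_1$. Let $f$ be the sum of $(a+b)/2+\phi_k$ and of peaks at the centers of the first $j$ cells. For large $k$, $f\in\mathcal F$, whatever $j\le k$ is.

Lemmas 5 and 6 give the two moment assumptions of Lemma 4, with
$$\nu^2/\rho^2\le C_1\tau^{-2\beta}\tag{17}$$
for a constant $C_1$. Choose $j=\max(j_0,\lceil C_1k\tau^{-2\beta}\rceil)$. If $\tau_1$, $k$ and $n/k$ are large, then $j\le k$ and all the assumptions of Lemma 4 hold. By (7),
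$$d_n(f)\gtrsim j^{-1/2}\gtrsim\min(1,\tau^\beta/\sqrt k).$$

If $\tau<\tau_1$, take $f$ constant. Then $A_r=\mathcal E_r\wedge(n/k)$. For large $k$ and $n/k$, Lemma 4 applies with $\Xi_r=\mathcal E_r-1$, $j=k$, $\rho=1$ and $\nu=0$. It gives $d_n(f)\gtrsim k^{-1/2}$, as required. ■

The frontier with peaks depends on $n$. We obtain a fixed counterexample from Baire's theorem.

**Proof of Theorem 1, necessity.** By the convergence of types theorem [5, VIII.2], two nondegenerate limits of affine normalizations of the same sequence are affine images of each other. So it suffices to find $f$, a normalization and a subsequence giving a limit which is neither degenerate nor normal.

If $k_n\not\to\infty$, then $k_n$ equals some constant $k$ along a subsequence. Take $f=1$. For $x_1,\dots,x_k\ge0$ and large $n$,
$$P\left(\frac nk(1-U_r)>x_r\text{ for all }r\right)=\left(1-\frac{\sum x_r}n\right)^n\to e^{-\sum x_r}.$$
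Thus $n\Delta_n$ has a Gamma limit along the subsequence. This settles (iii), and allows us to assume that $k_n\to\infty$ in (i) and (ii).

If the condition in (i) fails, there are $\delta>0$ and a subsequence along which $\tau^{2\beta}\ge\delta k$. If the condition in (ii) fails, then, with $\alpha=1$, there is a subsequence along which $\tau/k\to\infty$. We restrict $n$ to this subsequence. In both cases $\tau\to\infty$ and $k/n\to0$.

The set $\mathcal F$ is complete for the uniform distance. For $\delta_1>0$ and $N\ge1$, put
$$\mathcal O_N=\{f\in\mathcal F:|E_f\chi(W_n)|>\delta_1\text{ for some }n\ge N\}.$$
For fixed $n$, the law of the sample is continuous in $f$ for the total variation distance. For a given sample, $\Delta_n$ changes by at most $\|f-\tilde f\|_\infty$ when $f$ is replaced by $\tilde f$. As $\Delta_n$ is bounded and has positive variance, $E_f\chi(W_n)$ is continuous in $f$. So $\mathcal O_N$ is open.

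We show that, for a suitable $\delta_1$, every $\mathcal O_N$ is dense. By mollification and contraction towards $(a+b)/2$, it suffices to approximate a Lipschitz function $f_0$ with $a<f_0<b$ and with $\alpha$-Hölder constant $H_0<H$.

*Case (i).* Let $L$ be the Lipschitz constant of $f_0$. On the central three quarters of each cell, let $f_1$ equal the value of $f_0$ at the center of the cell. Interpolate linearly between these intervals, and extend by constants near $0$ and $1$. Then $f_1$ is $4L$-Lipschitz and tends uniformly to $f_0$. Since $\alpha<1$, it satisfies the assumptions of Lemma 5 for large $n$.

Put $j=\max(j_0,\lceil C_1/\delta\rceil)$. Let $f$ be the sum of $f_1+\phi_k$ and of peaks at the centers of the first $j$ cells. Then $\|f-f_0\|_\infty\to0$.

To check that $f\in\mathcal F$, choose $d_0>0$ with $4Ld_0^{1-\alpha}\le H/3$. If $|x-y|\le d_0$, each of the three components of $f$ varies by at most $H|x-y|^\alpha/3$ between $x$ and $y$. If $|x-y|>d_0$, then for large $n$, uniformly in $x$ and $y$,
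$$|f(x)-f(y)|\le H_0|x-y|^\alpha+2\|f-f_0\|_\infty\le H|x-y|^\alpha.$$
So $f\in\mathcal F$ for large $n$. By Lemmas 5 and 6 and by (17), Lemma 4 applies. It gives $|E_f\chi(W_n)|\gtrsim j^{-1/2}$.

*Case (ii).* Choose $\lambda\in(0,1/2)$ with $H_0/(1-2\lambda)\le H$. Let $f_1=f_0(r/k)$ within distance $\lambda/k$ of each grid point $r/k$, and interpolate linearly elsewhere. Then $f_1$ is $H$-Lipschitz and monotone on each cell. So each cell has a plateau of length $\lambda/k$.

Add a peak at the center of such a plateau in each of the first $j_0$ cells. The resulting $f$ tends uniformly to $f_0$. It belongs to $\mathcal F$ for large $n$, because the peaks lie where $f_1$ is flat.

In the other cells $\omega_r\ge\lambda$, so $|G_r'|\le1/\lambda$ and $\|\bar A_r\|_4\le\nu:=C/\lambda$. Since $\rho^2\asymp\tau$ and $\tau/k\to\infty$, we have $k\nu^2/\rho^2\to0$. Lemmas 6 and 4 give $|E_f\chi(W_n)|\gtrsim j_0^{-1/2}$ for large $n$.

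In both cases the lower bound is independent of $f_0$ and $n$. This proves the density for a suitable $\delta_1$. By Baire's theorem, there is $f\in\bigcap_N\mathcal O_N$.

For this $f$, since $EW_n=0$ and $EW_n^2=1$, a subsequence of $(W_n)$ converges in law to a variable $W$ with $EW=0$ and $|E\chi(W)|\ge\delta_1$. As $\chi$ is odd, $W$ is not symmetric. Being centered, it is neither degenerate nor normal. ■

## 5 Discussion

**1) Uniform and individual convergence.** Theorem 2, together with the Gamma limit for bounded $k_n$, shows that $\sup_{\mathcal F}d_n\to0$ if and only if $n=o(k_n^{p(\alpha)})$. For $\alpha<1$ this is also the condition for convergence at every $f$. For $\alpha=1$ the two questions have different answers. Uniform convergence requires $k_n\gg n^{3/7}$, whereas convergence at every $f$ requires only $\liminf k_n/n^{1/3}>0$. Condition (1) requires $\liminf k_n/n^{1/2}>0$.

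When $k_n\to\infty$ and the condition of Theorem 1(i) or (ii) fails, the proof shows that the counterexamples form a residual subset of $\mathcal F$.

**2) The optimal number of cells.** If $k_n\asymp n^{1/(1+\alpha)}$, Theorem 2 gives
$$\sup_{f\in\mathcal F}d_n(f)\asymp n^{-1/(2+2\alpha)}.$$
If $f$ is Lipschitz and $n/k_n^2\to\theta<\infty$, the variance factor left undetermined in [7] satisfies
$$s_n^2\to\int_0^1v(\theta c|f'(x)|)\,dx.$$

**3) Few cells.** If $f$ is $C^1$ and not constant, $k_n\to\infty$ and $k_n=o(\sqrt n)$, then (16) reads
$$\operatorname{Var}\Delta_n\sim\frac{2-\pi/2}{nck_n}\int_0^1|f'(x)|\,dx.$$
In this range the variance is of larger order than the value $k_n/n^2$ found under (1).

**4) An explicit centering.** Put $M(\theta)=Eg_\theta(\mathcal E)$ and $\theta_n(x)=nc|f'(x)|/k_n^2$. With more smoothness, the mean can also be made explicit, in a range which contains $k_n\asymp\sqrt n$.

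**Corollary 1** *Assume that $f$ is strictly positive with a Lipschitz derivative. If $n=o(k_n^3)$ and $k_n=o(n/\log n)$, then*
$$\frac{nc\Delta_n-k_n\int_0^1M(\theta_n(x))\,dx}{\left(k_n\int_0^1v(\theta_n(x))\,dx\right)^{1/2}}\to\mathcal N(0,1).$$

**Proof.** Take $\alpha=1$. For $x\in I_r$, the function $F_r$ is within $O(\tau/k)$ of an affine function with slope $\pm\theta_n(x)$. Also $G_r'=1$ beyond $\mu_r$, so $EG_r(\mathcal E_r)-EA_r=e^{-\mu_r}$. By (3),
$$\sum_rEA_r=k\int_0^1M(\theta_n(x))\,dx+O(\tau)-\sum_re^{-\mu_r}.$$
The last sum tends to zero. If $f$ is constant, the term $O(\tau)$ is absent. Otherwise it is $o(S)$, by (14) and $\tau=o(k)$. Lemma 3 and Theorems 1 and 3 complete the proof. ■

These constants depend on $f$ through $c$ and $|f'|$. We do not address their estimation from the sample.
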